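\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\En}{\mathcal E}
\newcommand{\N}{\mathrm N}
\newcommand{\GP}{\mathrm{GP}}
\newcommand{\Wb}{\overline W_2}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nr}[1]{\|#1\|_{2,\rho}}
\newcommand{\nh}[1]{\|#1\|_{\mathbb H}}
\newcommand{\nt}[1]{\|#1\|_{\wedge}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{A Wasserstein Bernstein--von Mises theorem for Gaussian process models with bounded kernels and smooth log-concave likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

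\begin{abstract}
We consider random design models with a Gaussian process prior of bounded variance and a smooth log-concave likelihood, such as logistic, probit or Poisson regression. Let $s(x)$ be the pointwise posterior variance in the associated white noise model. We show that the entire posterior, its Laplace approximation and an explicit Gaussian law agree up to an error of smaller order than the posterior spread, in the quadratic Wasserstein distance over a truncated $L^2$ metric. Besides regularity of the likelihood, we require that $\int s^2=o(\int s)$, and that either the penalized population fit stays bounded or the truth is bounded with negligible approximation error. The covariates may be unbounded, and eigenfunctions play no role. When $s$ has the same order throughout the design, the first condition says that the effective dimension is $o(n)$. This range is sharp, whereas total variation approximations need $o(\sqrt n)$ in general. The result covers periodic Mat\'ern priors of every smoothness in every dimension, for every continuous truth and continuous positive design density. For Gaussian errors we remove the truncation, and show that the contraction rate equals the white noise rate for every bounded kernel, every design and every square-integrable truth.
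\end{abstract}

\section{Introduction}

Gaussian process (GP) priors are a standard tool for regression, classification and count data \cite{rw}. Outside regression with Gaussian errors the posterior is not Gaussian, and in practice it is often replaced by its Laplace approximation \cite{rw,inla}. The theory of contraction rates \cite{vz08,vz09,vz11} bounds the size of the posterior, but does not describe its shape.

Bhattacharya and Pati \cite{bp} proposed to study random design GP regression through a Gaussian approximation in the $L^2$ Wasserstein distance. They observed that this asks less than an approximation in total variation, and used it to treat unbounded covariates. Their approximation concerns the leading Karhunen--Lo\`eve coefficients. It needs Gaussian errors and sup-norm bounds on the eigenfunctions, and its error bound is of the order of the contraction rate itself. This leaves open how much the weaker distance can really deliver.

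Later work on Gaussian errors includes \cite{ybp}, under uniformly bounded eigenfunctions, \cite{rosa}, under embedding and eigenvalue conditions, and \cite{ms}, under concentration conditions on the features. Mourtada and Rosasco \cite{mr} assume only a bounded kernel, and note that their bias bound is not always of the right order. For other likelihoods, the closest result known to us is that of Shang and Cheng \cite{sc}, who approximate the posterior by a Gaussian process in total variation, for sufficiently smooth spline-type priors. General total variation bounds for the Laplace approximation need the dimension or effective dimension $p$ to satisfy $p^3=o(n)$ \cite{spok} or $p^2=o(n)$ \cite{kat}, and the latter cannot be relaxed in general \cite{kat}. For a prior of smoothness $\alpha$ in $d$ variables, $p\asymp n^{d/(2\alpha+d)}$, so $p^2=o(n)$ means $\alpha>d/2$. This excludes the exponential kernel in every dimension. The Bernstein--von Mises theorems of \cite{cn} take a different route, using norms weaker than $L^2$.

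Here we show that the Wasserstein distance has no such barrier. Theorem \ref{thm:main} approximates the whole posterior by a Gaussian law with a deterministic covariance, and by its Laplace approximation. The bound is nonasymptotic and uniform over bounded kernels and covariate distributions. A Lindeberg-type condition on the white noise posterior variance replaces the usual conditions on eigenfunctions and smoothness. The approximating covariance retains the prior, as it must at this scale \cite{freedman}.

The proof starts from a synchronous coupling of two Langevin diffusions, a known device \cite{bgg,hz}. Its usual application relies on a global curvature bound, and for a logistic likelihood that bound does not grow with $n$. One observation can exert only a bounded force on the function. The main new step, Lemma \ref{lem:clip}, shows that the unbounded forces of the linearized problem can be clipped at a negligible cost in the reproducing kernel Hilbert space (RKHS) norm. The same lemma gives a comparison of empirical and population norms (Theorem \ref{thm:norms}) that takes the place of matrix concentration inequalities.

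Two restrictions should be kept in mind. For non-Gaussian likelihoods the location of the posterior is controlled in a truncated $L^2$ metric, although its shape is controlled in $L^2$ itself. Also, the kernel may depend on $n$ but is not given a hyperprior.

\section{Preliminaries}

Let $\rho$ be a probability measure on a measurable space $\mathcal X$, and let $\nr{\cdot}$ be the norm of $L^2_\rho$. Integrals with no measure displayed are with respect to $\rho$. Let $K$ be a measurable covariance kernel with separable RKHS $\HH$ and inner product $\ip{\cdot}{\cdot}$. Put $k_x=K(\cdot,x)$ and $\Sigma=\int k_x\otimes k_x\,\rho(dx)$. The prior $\GP(0,K)$ is the law of $\sum_jZ_je_j$, where $(e_j)$ is an orthonormal basis of $\HH$ and the $Z_j$ are independent standard normal variables. For a bounded positive operator $A$ on $\HH$, we write $\N(m,A)$ for the law of the GP with mean $m$ and covariance $\ip{k_x}{Ak_y}$. The symbol $\preceq$ denotes the order of self-adjoint operators.

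The positive constants $c,C$ may change from line to line. In Section 3 and its proofs they depend only on the constants in {\bf (A1)}--{\bf (A3)} below. Further dependence is shown by subscripts.

\subsection{Two Wasserstein distances}

Let $\nt g^2=\int\min(g^2,1)$, so that $\nt{f-f'}$ is a metric. For laws $P,P'$ on $L^2_\rho$, define
\[
W_2^2(P,P')=\inf\E\nr{f-f'}^2,\qquad \Wb^2(P,P')=\inf\E\nt{f-f'}^2,
\]
with infima over all couplings of $f\sim P$ and $f'\sim P'$. In logistic and probit regression, a multiple of $\nt{f-f'}$ dominates both the Hellinger distance between the models and the $L^2_\rho$ distance between the success probabilities.

\section{Gaussian approximation in random design GP models}

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ with $X\sim\rho$, and write $k_i=k_{X_i}$. Given a negative log-likelihood $\ell(y,t)$, the posterior $\Pi_n$ has density proportional to $\exp\{-\sum_i\ell(Y_i,f(X_i))\}$ with respect to $\GP(0,K)$. The model need not be correctly specified. Primes on $\ell$ denote derivatives in $t$. Let $m_n$ be the posterior mean, and let $\hat f$ minimize
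\[
U(f)=\tfrac12\nh f^2+\sum_i\ell(Y_i,f(X_i))
\]
over $\HH$. The Laplace approximation is $\Pi_n^{\rm Lap}=\N(\hat f,\{\nabla^2U(\hat f)\}^{-1})$.

We linearize at a deterministic function $f_*\in L^2_\rho$. Put
\[
r=-\ell'(Y,f_*(X)),\qquad \psi(t)=\ell'(Y,f_*(X)+t)+r,
\]
and define $r_i,\psi_i$ likewise. For constants $\kappa\ge1$ and $\kappa_\lambda$, assume:
\begin{description}
\item[(A1)] $K(x,x)\le\kappa$ for all $x$.
\item[(A2)] $\ell(y,\cdot)$ is convex and $C^3$. Almost surely, $\psi'(t)\ge1/\kappa$ for $|t|\le1$, and $\psi'(t)+|\psi''(t)|\le\kappa e^{\kappa|t|}$ for all $t$.
\item[(A3)] $\E(e^{\lambda|r|}\mid X)\le\kappa_\lambda$ for every $\lambda>0$.
\end{description}
If $f_*$ is bounded, {\bf (A2)} and {\bf (A3)} hold for the logistic and probit likelihoods, whatever the law of the binary response. They also hold for Poisson regression with the log link and for Gaussian regression, if in addition the true function is bounded.

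Let $w(x)=\E\{\psi'(0)\mid X=x\}\in[1/\kappa,\kappa]$, and define
\begin{gather*}
Q=\Big(I+n\int w(x)\,k_x\otimes k_x\,\rho(dx)\Big)^{-1},\qquad S(x,y)=\ip{k_x}{Qk_y},\qquad s(x)=S(x,x),\\
V=\int s,\qquad \Lambda=\int s^2 .
\end{gather*}
Thus $S$ is the posterior covariance in a white noise model with precision $nw\rho$. The number $V$ is the squared spread of that posterior, and we call $nV$ the effective dimension. The approximating law is
\[
\widetilde\Pi_n=\N(\tilde f,Q),\qquad \tilde f=f_*+Q\sum_{i=1}^n\{r_ik_i-\E(rk_X)\}.
\]
The quality of the reference function is measured by
\begin{equation}\label{eq:D}
D=\inf\Big\{\nr{f_*-\bar f}^2+\frac1n\nh{\bar f-n\E(rk_X)}^2:\ \bar f\in\HH,\ \|f_*-\bar f\|_\infty\le\kappa\Big\}.
\end{equation}
There are two natural choices of $f_*$.
\begin{description}
\item[(T1)] The penalized population fit, that is, the solution of $f_*=n\E(rk_X)$. This is the stationarity equation for $\frac12\nh f^2+n\E\ell(Y,f(X))$. Here $D=0$.
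\item[(T2)] The true function $f_0$ of a correctly specified model. Here $\E(r\mid X)=0$, and $D$ is the approximation error $\inf\{\nr{f_0-\bar f}^2+\nh{\bar f}^2/n\}$, over the same $\bar f$ as in \eqref{eq:D}.
\end{description}

\begin{theorem}\label{thm:main}
Assume {\bf (A1)}--{\bf (A3)}. For every $\eta>0$ there is a constant $C_\eta$ such that, for all $n\ge1$, each of
\begin{equation}\label{eq:three}
\E\,\Wb^2(\Pi_n,\widetilde\Pi_n),\qquad \E\,\Wb^2(\Pi_n,\Pi_n^{\rm Lap}),\qquad \E\,W_2^2\big(\Pi_n,\N(m_n,Q)\big)
\end{equation}
is at most $\eta V+C_\eta(\Lambda+D)$.
\end{theorem}

Since $\Lambda\le\kappa V$, taking $\eta=1$ gives $\E\int\nt{f-f_*}^2\,\Pi_n(df)\le C(V+D)$ for every bounded kernel and every design. The main use of the theorem is the following. All of $\mathcal X,\rho,K,f_*$ and the law of the data may change with $n$.

\begin{corollary}\label{cor:bvm}
Suppose {\bf (A1)}--{\bf (A3)} hold with fixed constants, and
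\begin{equation}\label{eq:L}
\Lambda=o(V),\qquad D=o(V).
\end{equation}
Then the three quantities in \eqref{eq:three} are $o(V)$. If also $nV\to\infty$ and $f_0$ satisfies $\|f_*-f_0\|_\infty\to0$, then for every $\eta>0$,
\[
\E\,\Pi_n\big(\,\big|\nt{f-f_0}/\epsilon_n-1\big|>\eta\big)\to0,\qquad\text{where }\epsilon_n^2=\E\nr{\tilde f-f_0}^2+V .
\]
\end{corollary}

The second assertion identifies the contraction radius, including its constant. Under {\bf (T1)} the approximation error is $o(V)$ even when the bias is much larger than the spread.

\begin{rem}
The condition $\Lambda=o(V)$ is equivalent to $\int s\,1\{s>\delta\}=o(\int s)$ for every $\delta>0$. It allows $s$ to stay of order one in the tails of the design. It holds for every fixed continuous kernel when $\mathcal X$ is a compact metric space and a fixed $\rho$ has full support. Indeed, $\Sigma$ is then injective, so the continuous functions $\ip{k_x}{(I+n\Sigma/\kappa)^{-1}k_x}\ge s(x)$ decrease to zero, uniformly by Dini's theorem.
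\end{rem}

\begin{rem}
If $s\asymp V$ on $\mathcal X$, the condition says that the effective dimension is $o(n)$. This cannot be relaxed. Let $\rho$ be uniform on $N$ points and $K(x,y)=1\{x=y\}$, so that $s=N/(N+nw)$. If $N\asymp n$, a positive fraction of the points receives no observation on average. At these points the posterior marginal is $\N(0,1)$, while $s$ is bounded away from $1$. Hence the first and third quantities in \eqref{eq:three} stay bounded away from zero.
\end{rem}

\subsection{Comparing empirical and population norms}

The likelihood controls a function only at the design points, and it may penalize large values only linearly. Accordingly, let $H(t)=\log\cosh t\asymp\min(t^2,|t|)$, and put
\[
\En_n(g)=\nh g^2+\sum_{i=1}^nH(g(X_i)),\qquad \En(g)=\nh g^2+n\int H(g).
\]

\begin{theorem}\label{thm:norms}
Assume {\bf (A1)} and $1/\kappa\le w\le\kappa$, and let $\eta>0$. There are nonnegative functions $Z,Z_\eta$ of the design such that, for all $g\in\HH$,
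\begin{align}
\En(g)&\le2\En_n(g)+Z, & \E Z&\le CnV,\label{eq:norm1}\\
n\nt g^2&\le C_\eta\En_n(g)+Z_\eta, & \E Z_\eta&\le n(\eta V+C_\eta\Lambda).\label{eq:norm2}
\end{align}
\end{theorem}

When $\Lambda=o(V)$, inequality \eqref{eq:norm2} is informative below the scale of the posterior spread. This is what an error of order $o(V)$ requires.

\subsection{Gaussian errors}

Now let $Y=f_0(X)+\varepsilon$, with $\varepsilon\sim\N(0,1)$ independent of $X$, and let $\ell(y,t)=(y-t)^2/2$. Then $w=1$. Let $(\lambda_j,\phi_j)$ be the eigenpairs of $K$ in $L^2_\rho$, allowing zero eigenvalues, and write $f_0=\sum_j\theta_{0j}\phi_j$. The white noise bias and rate are
\[
b=\sum_j\frac{\theta_{0j}\phi_j}{1+n\lambda_j},\qquad
\bar\epsilon_n^{\,2}=\nr b^2+V=\sum_j\frac{\theta_{0j}^2}{(1+n\lambda_j)^2}+\sum_j\frac{\lambda_j}{1+n\lambda_j}.
\]

\begin{theorem}\label{thm:gauss}
In this model assume only {\bf (A1)} and $f_0\in L^2_\rho$. For $n\ge2$,
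\begin{equation}\label{eq:gauss}
\E\,W_2^2\Big(\Pi_n,\ \N\Big(f_0-b+Q\sum_i\varepsilon_ik_i,\ Q\Big)\Big)\le C\int(b^2+s)\,s .
\end{equation}
For $n\ge n_0(\kappa)$,
\begin{equation}\label{eq:twosided}
\E\int\nr{f-f_0}^2\,\Pi_n(df)\le C\bar\epsilon_n^{\,2},\qquad \E\,\Pi_n(\nr{f-f_0}\ge c\bar\epsilon_n)\ge c .
\end{equation}
Consequently, a positive sequence $\epsilon_n$ satisfies $\E\,\Pi_n(\nr{f-f_0}>M_n\epsilon_n)\to0$ for all $M_n\to\infty$ if and only if $\bar\epsilon_n=O(\epsilon_n)$.
\end{theorem}

The bias bound of \cite{mr} is $\sum_j\theta_{0j}^2/(1+n\lambda_j)$. Their discussion names $\nr b^2$ as the term one would like to have, and \eqref{eq:twosided} supplies it under the same assumption on the kernel.

\section{Application to the Mat\'ern and squared-exponential kernels}

In this section the model is Gaussian, logistic, probit or Poisson regression, correctly specified with a fixed true function $f_0$. Constants may depend on the fixed ingredients of the model.

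\begin{theorem}\label{thm:matern}
Let $\rho$ have a continuous positive density on the torus $\mathbb R^d/\mathbb Z^d$. For $\alpha>0$, let
\[
K(x,y)=\sum_{j\in\mathbb Z^d}(1+|j|^2)^{-\alpha-d/2}e^{2\pi ij\cdot(x-y)}.
\]
For every continuous $f_0$, the function $f_*$ of {\bf (T1)} exists for large $n$ and tends to $f_0$ uniformly. Moreover $V\asymp n^{-2\alpha/(2\alpha+d)}$, and all conclusions of Corollary \ref{cor:bvm} hold.
\end{theorem}

No relation between $\alpha$ and $d$ is required, and $f_0$ need not have any H\"older or Sobolev smoothness. The next result takes up the unbounded design and the scaling of \cite{bp}.

\begin{theorem}\label{thm:se}
Let $\rho=\N(0,1)$, $\alpha>0$ and $K(x,y)=e^{-a^2(x-y)^2}$ with $a=n^{1/(2\alpha+1)}$. Let $f_0$ be bounded and belong to the $L^2$ Sobolev space of order $\alpha$ on $\mathbb R$. With $f_*=f_0$, all conclusions of Corollary \ref{cor:bvm} hold, and
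\[
\epsilon_n\asymp V^{1/2}\asymp n^{-\alpha/(2\alpha+1)}\sqrt{\log n}.
\]
\end{theorem}

\begin{rem}
For this design and Gaussian errors, \cite{bp} gives the upper bound $n^{-\alpha/(2\alpha+1)}\log n$ when $\sum_{j\ge1}j^{2\alpha}\theta_{0j}^2=O(1)$ and $\alpha>1/2$. For such coefficients, splitting the sum at $j=a$ gives $\nr b^2\le C\{(a/n)^2+a^{-2\alpha}\}=o(V)$. By Theorem \ref{thm:gauss}, the exact $L^2_\rho$ rate is therefore $n^{-\alpha/(2\alpha+1)}\sqrt{\log n}$, for every $\alpha>0$.
\end{rem}

\section{Proof of main results}

By Appendix A, we may take $\HH$ finite-dimensional when proving Theorem \ref{thm:norms} and the first two bounds of Theorem \ref{thm:main}. Standard tools are stated in Appendix B.

For $\varphi\in L^2_\rho$, put $J\varphi=n\int w(x)\varphi(x)k_x\,\rho(dx)$. Then $\ip{J\varphi}g=n\int w\varphi g$, and $Q^{-1}=I+J$ on $\HH$. If $u=Q\xi$, then
\begin{equation}\label{eq:energy}
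\xi=u+Ju,\qquad \nh u^2+n\int wu^2=\ip\xi{Q\xi}.
\end{equation}
Taking $\xi=k_x$, and then $\xi=J\varphi$ together with the Cauchy--Schwarz inequality, gives
\begin{equation}\label{eq:basic}
n\int w\,S(x,\cdot)^2\le s(x),\qquad \ip{J\varphi}{QJ\varphi}\le n\int w\varphi^2 .
\end{equation}
Since $s\le\kappa$ and $S(x,y)^2\le s(x)s(y)\le\{s(x)^2+s(y)^2\}/2$, we get
\begin{equation}\label{eq:S}
V^2\le\Lambda\le\kappa V,\qquad \iint S^2\le\min(\kappa V/n,\Lambda),\qquad n\iint S^4\le\kappa^2\Lambda .
\end{equation}
The convex conjugate of $H$ is at most $u^2$ on $[-1,1]$. Hence
\begin{equation}\label{eq:young}
|ut|\le\delta H(t)+u^2/\delta\qquad\text{whenever }|u|\le\delta .
\end{equation}

\subsection*{Two lemmas on clipping}

Let $(X_i,c_i)$, $i\le m$, be i.i.d., where $0\le m\le n$, $X_i\sim\rho$, and $c_i$ satisfies bounds of the form {\bf (A3)}. Let $\zeta$ be an independent centered Gaussian element of $\HH$ with covariance $\preceq Q$, possibly zero. Define
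\begin{equation}\label{eq:z}
z_i=Q\{c_ik_i-\E(c_ik_i)\},\qquad z=\zeta+\sum_{i\le m}z_i .
\end{equation}
Since $\E(c_i^2k_i\otimes k_i)\preceq(C/n)Q^{-1}$, and by \eqref{eq:energy},
\begin{equation}\label{eq:zi}
\E(z_i\otimes z_i)\preceq(C/n)Q,\qquad n\int wz_i^2\le2c_i^2s(X_i)+CV .
\end{equation}
Put $\tau_\delta(t)=\delta\tanh(t/\delta)$ and $\bar\tau_\delta(t)=t-\tau_\delta(t)$. The clipped version of $z$ is
\[
[z]_\delta(x)=\tau_\delta(z(x))-\E\tau_\delta(z(x)).
\]
Clearly $|[z]_\delta|\le2\delta$ and $\E[z]_\delta(x)^2\le\E z(x)^2\le Cs(x)$. As $\E z=0$, we also have $z-[z]_\delta=\bar\tau_\delta(z)-\E\bar\tau_\delta(z)$.

\begin{lemma}\label{lem:clip}
For $\lambda\ge0$ and $\delta>0$,
\[
\text{\rm (a)}\ \int\E\big(z^4e^{\lambda|z|}\big)\le C_\lambda\Lambda,\qquad
\text{\rm (b)}\ \E\nh{J(z-[z]_\delta)}^2\le C_\delta n\Lambda .
\]
\end{lemma}

\begin{proof}
(a) The function $G(t)=\cosh t-1-t^2/2$ is convex, and $t^4e^{\lambda|t|}\le C_\lambda G((\lambda+1)t)$. By symmetrization it suffices to bound $\E G(\mu z^\circ)$, where $\mu=2\lambda+2$,
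\[
z^\circ=\zeta(x)+\sum_i\sigma_ic_iS(x,X_i),
\]
and the $\sigma_i$ are independent random signs. Put $v=\E(z^\circ)^2\le Cs(x)$ and $q(x)=n\int S(x,\cdot)^4\le C$. Independence, $|S|\le\kappa$ and {\bf (A3)} give $\E\cosh(\mu z^\circ)\le\exp\{\mu^2v/2+C_\lambda q(x)\}$. The exponent is bounded, so $\E G(\mu z^\circ)\le C_\lambda\{s(x)^2+q(x)\}$. Integrate and use \eqref{eq:S}.

(b) Let $\varphi$ be a fixed bounded function, and let $u$ be a random element with $\E(u\otimes u)\preceq BQ$. Note that $\ip{J(\varphi u)}{e_j}=\ip{J(\varphi e_j)}u$ and $\sum_je_j(x)^2\le\kappa$. By \eqref{eq:basic},
\begin{equation}\label{eq:mult}
\E\nh{J(\varphi u)}^2\le B\sum_j\ip{J(\varphi e_j)}{QJ(\varphi e_j)}\le\kappa^2Bn\int\varphi^2 .
\end{equation}
We bound the variance of $F=J\bar\tau_\delta(z)$ by the Efron--Stein inequality, using $0\le\bar\tau_\delta'(t)\le t^2/\delta^2$ and $|\bar\tau_\delta''|\le2/\delta$.

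By the Gaussian Poincar\'e inequality, the contribution of $\zeta$ is at most $\E\nh{J(\bar\tau_\delta'(z)\zeta')}^2$, with $\zeta'$ an independent copy of $\zeta$. This is at most $C_\delta n\Lambda$ by \eqref{eq:mult} and (a).

For the $i$th observation, Taylor's formula gives
\[
F-J\bar\tau_\delta(z-z_i)=J\big(\bar\tau_\delta'(z-z_i)\,z_i\big)+F_i,\qquad \nh{F_i}\le C_\delta\,n\int wz_i^2 .
\]
Here $z-z_i$ is independent of $z_i$ and again has the form \eqref{eq:z}. By \eqref{eq:zi}, \eqref{eq:mult} and (a), both terms have mean squared norm at most $C_\delta\Lambda$. Sum over $i$.
\end{proof}

The next lemma bounds an offset process in the sense of \cite{lrs}. Its point is that the offset involves $H(g)$ instead of $g^2$.

\begin{lemma}\label{lem:offset}
With $\xi=\sum_{i\le m}\{c_ik_i-\E(c_ik_i)\}$ and $\delta>0$,
\[
\E\sup_{g\in\HH}\{\ip\xi g-\delta\En(g)\}\le C_\delta n\big[\E\{c_1^2s(X_1)\}+\Lambda\big].
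\]
\end{lemma}

\begin{proof}
Let $z=Q\xi$ and $\chi=[z]_{\delta/(2\kappa)}$, so that $|w\chi|\le\delta$. By \eqref{eq:energy} and \eqref{eq:young},
\[
\ip\xi g=\ip{z+J(z-\chi)}g+n\int w\chi g
\le\delta\En(g)+C_\delta\Big\{\nh z^2+n\int w\chi^2+\nh{J(z-\chi)}^2\Big\}.
\]
The first two terms in braces have total mean at most $\E\ip\xi{Q\xi}\le n\E\{c_1^2s(X_1)\}$. Lemma \ref{lem:clip}(b) bounds the third.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:norms}}

Let $G$ be $L$-Lipschitz with $L\le2$ and $G(0)=0$. Symmetrization, the contraction principle and Lemma \ref{lem:offset} give
\begin{align}
\E\sup_g\Big\{n\int G(g)-\sum_iG(g(X_i))-\delta\En(g)\Big\}
&\le\E\sup_g\Big\{2L\sum_i\sigma_ig(X_i)-\delta\En(g)\Big\}\notag\\
&\le C_\delta n(L^2V+\Lambda).\label{eq:contr}
\end{align}
The choice $G=H$, $\delta=1/2$ proves \eqref{eq:norm1}.

For \eqref{eq:norm2}, fix $a,\delta\in(0,1)$ and use $\min(g^2,1)\le\min(g^2,a^2)+1\{|g|>a\}$. By \eqref{eq:contr},
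\begin{equation}\label{eq:small}
n\int\min(g^2,a^2)\le C\En_n(g)+\delta\En(g)+Z',\qquad \E Z'\le C_\delta n(a^2V+\Lambda).
\end{equation}
For the indicator we use PAC-Bayesian smoothing, as in \cite{ac,oliveira}, but with a non-Gaussian smoothing law. Let
\[
\pi(df)\propto e^{-P(f)}\,df,\qquad P(f)=\tfrac12\nh f^2+\delta n\int wH(f).
\]
We need two properties of $\pi$.

First, let $\pi_g$ be the translate of $\pi$ by $g$. Since $\cosh(t+u)\cosh(t-u)\le\cosh^2t\,\cosh^2u$ and $P$ is even,
\begin{equation}\label{eq:KL}
\mathrm{KL}(\pi_g\,\|\,\pi)=\int\Big\{\frac{P(f+g)+P(f-g)}2-P(f)\Big\}\pi(df)\le P(g).
\end{equation}

Second,
\begin{equation}\label{eq:pitail}
\int\pi(|f(x)|>a/4)\,\rho(dx)\le C_{a,\delta}\Lambda .
\end{equation}
To see this, compare $\pi$ with $\nu=\N(0,(I+\delta J)^{-1})$, whose covariance is $\preceq Q/\delta$. We have
\[
\nabla P(f)-(I+\delta J)f'=f-f'+\delta J(\tanh f-\tanh f')-\delta J\bar\tau_1(f').
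\]
Its inner product with $f-f'$ is at least
\[
\delta n\int w(\tanh f-\tanh f')(f-f')-\nh{J\bar\tau_1(f')}^2 .
\]
Under $\nu$, the function $\bar\tau_1(f')=\delta^{-1/2}\bar\tau_{\sqrt\delta}(\sqrt\delta f')$ is centered. So $\nh{J\bar\tau_1(f')}^2$ has mean at most $C_\delta n\Lambda$, by Lemma \ref{lem:clip}(b) with $m=0$. Lemma \ref{lem:lang} gives a coupling with $\E\int(\tanh f-\tanh f')(f-f')\le C_\delta\Lambda$. Now \eqref{eq:pitail} follows from the pointwise bound
\[
1\{|f|>a/4\}\le(8f'/a)^4+C_a(\tanh f-\tanh f')(f-f').
\]

Put $F(f)=\frac n2\rho(|f|>a/2)-\sum_i1\{|f(X_i)|>a/2\}$. For fixed $f$ we have $\E e^{F(f)}\le1$, because $1-e^{-1}>1/2$. Hence $\E\log\int e^Fd\pi\le0$. The symmetry of $\pi$, the entropy inequality and \eqref{eq:KL} give, for all $g$,
\[
\frac n4\rho(|g|>a)-\sum_i1\{|g(X_i)|>a/4\}-\sum_i\pi(|f(X_i)|>a/4)\le\int F\,d\pi_g\le P(g)+\log\int e^Fd\pi .
\]
With \eqref{eq:pitail}, this yields
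\[
n\rho(|g|>a)\le C_a\En_n(g)+C\delta\En(g)+Z'',\qquad \E Z''\le C_{a,\delta}n\Lambda .
\]
Add \eqref{eq:small} and eliminate $\En(g)$ by \eqref{eq:norm1}. The remainder has mean at most $n(C\delta V+C_\delta a^2V+C_{a,\delta}\Lambda)$, and it is nonnegative, as $g=0$ shows. Choose first $\delta$ and then $a$ small. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

Fix $\bar f$ as in \eqref{eq:D}. Put $e=f_*-\bar f$, $h=\bar f-n\E(rk_X)$ and $D'=\nr e^2+\nh h^2/n$. Call a quantity \emph{negligible} if, for every $\eta>0$, it is at most $\eta V+C_\eta(\Lambda+D')$. It suffices to show that the quantities in \eqref{eq:three} are negligible. By \eqref{eq:norm2}, any random $g\in\HH$ satisfies
\begin{equation}\label{eq:transfer}
\E\En_n(g)/n\ \text{ negligible}\quad\Longrightarrow\quad \E\nt g^2\ \text{ negligible}.
\end{equation}

\emph{Step 1: the difference of the gradients.} Let $\xi=\sum_i\{r_ik_i-\E(rk_X)\}$ and $\nu=\N(\bar f+Q\xi,Q)\propto e^{-U_0}$. This is $\widetilde\Pi_n$ shifted by $-e$. A draw from $\nu$ is $f'=\bar f+z$, where $z=\zeta+Q\xi$ has the form \eqref{eq:z} with $c_i=r_i$ and $\zeta\sim\N(0,Q)$. Since $\nabla U_0(f')=z+Jz-\xi$,
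\begin{align*}
B(g)&:=\ip{\nabla U(f'+g)-\nabla U_0(f')}g\\
&=\nh g^2+\ip hg+\sum_i\psi_i\big((z-e+g)(X_i)\big)g(X_i)-n\int wzg .
\end{align*}
We claim that for all small $\delta>0$ there is a function $\Gamma$ of the data and of $\zeta$ with
\begin{equation}\label{eq:claim}
c\,\En_n(g)\le B(g)+\Gamma\quad\text{for all }g\in\HH,\qquad \E\Gamma\le C\delta nV+C_\delta n(\Lambda+D').
\end{equation}
The proof applies equally when $\zeta=0$.

Let $\delta\le1/4$. Split the indices into $L\le\lceil\delta^{-2}\rceil$ blocks $I_l$ of size at most $\delta^2n+1$. By \eqref{eq:S}, for $A\subset I_l$,
\begin{equation}\label{eq:block}
\int\E\Big(\sum_{j\in A}z_j\Big)^2\le C|A|\iint S^2\le C(\delta^2V+\Lambda).
\end{equation}
Put $z^l=z-\sum_{j\in I_l}z_j$, $\chi=[z]_\delta$ and $\chi^l=[z^l]_\delta$. Then $\chi^l$ is independent of block $l$, and $|\chi^l|\le1/2$. Let $\bar\psi^l(x)$ be $\E\{\psi(t)\mid X=x\}$ evaluated at $t=\chi^l(x)$. We have $B(g)=\nh g^2+B_1+B_2+B_3+B_4$, where
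\begin{align*}
B_1&=\sum_l\sum_{i\in I_l}\big\{\psi_i\big((z-e+g)(X_i)\big)-\psi_i(\chi^l(X_i))\big\}g(X_i),\\
B_2&=\sum_l\sum_{i\in I_l}\Big\{\psi_i(\chi^l(X_i))g(X_i)-\int\bar\psi^lg\Big\},\\
B_3&=\sum_l|I_l|\int(\bar\psi^l-w\chi)g,\qquad B_4=\ip{h-J(z-\chi)}g .
\end{align*}

\emph{Step 2: the curvature term.} Fix $i\in I_l$, and put
\[
d_i=(z-e-\chi^l)(X_i),\qquad t=d_i+g(X_i),\qquad \Psi(u)=\psi_i(\chi^l(X_i)+u)-\psi_i(\chi^l(X_i)).
\]
The function $\Psi$ is nondecreasing, vanishes at zero, and has slope at least $1/\kappa$ on $[-1/2,1/2]$. Thus $\Psi(t)t\ge cH(t)$. Distinguishing $t/d_i\ge2$ from $t/d_i<2$ shows that $\Psi(t)d_i\le\frac12\Psi(t)t+\Psi(2d_i)d_i$. Also $H(t-d_i)\le C\{H(t)+d_i^2\}$. By {\bf (A2)}, the $i$th term of $B_1$ therefore satisfies
\[
\Psi(t)(t-d_i)\ge cH(g(X_i))-Cd_i^2e^{2\kappa|d_i|}.
\]
To bound the mean of the last term, write
\[
d_i=z_i(X_i)+\sum_{j\in I_l\setminus\{i\}}z_j(X_i)+(z^l-\chi^l)(X_i)-e(X_i).
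\]
It suffices to bound $\E\Phi$ of each of the four pieces, for the convex function $\Phi(u)=u^2e^{8\kappa|u|}$.
\begin{itemize}
\item The first piece satisfies
\begin{equation}\label{eq:self}
|z_i(X_i)|\le C(1+|r_i|)\{s(X_i)+V\},
\end{equation}
and contributes at most $C\Lambda$.
\item The second is a function independent of $X_i$, evaluated at $X_i$. Since $\Phi(u)\le C(u^2+u^4e^{8\kappa|u|})$, it contributes at most $C(\delta^2V+\Lambda)$, by \eqref{eq:block} and Lemma \ref{lem:clip}(a).
\item The third is $\bar\tau_\delta(z^l)-\E\bar\tau_\delta(z^l)$, evaluated at the independent point $X_i$. Since $|\bar\tau_\delta(u)|\le\min(|u|,u^2/\delta)$, Jensen's inequality and Lemma \ref{lem:clip}(a) bound its contribution by $C_\delta\Lambda$.
\item The fourth contributes at most $C\nr e^2$, because $|e|\le\kappa$.
\end{itemize}
Hence $B_1\ge c\sum_iH(g(X_i))-\Gamma_1$, with $\E\Gamma_1\le C\delta^2nV+C_\delta n(\Lambda+D')$.

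\emph{Step 3: the other terms.} For the $l$th block of $B_2$, condition on $\zeta$ and on the other blocks. Apply Lemma \ref{lem:offset} with offset $\delta/L$ and multipliers $-\psi_i(\chi^l(X_i))$, which are bounded in absolute value by $C|\chi^l(X_i)|\le C$. Since $\E\chi^l(x)^2\le Cs(x)$,
\[
B_2\ge-\delta\En(g)-\Gamma_2,\qquad \E\Gamma_2\le C_\delta n\Lambda .
\]
By {\bf (A2)}, $|\bar\psi^l-w\chi|\le C\delta|\chi^l|+C|\chi^l-\chi|\le C\delta$. As $\tau_\delta$ is 1-Lipschitz, \eqref{eq:block} gives $\int\E(\bar\psi^l-w\chi)^2\le C(\delta^2V+\Lambda)$. By \eqref{eq:young},
\[
B_3\ge-C\delta\En(g)-\Gamma_3,\qquad \E\Gamma_3\le Cn(\delta V+\Lambda/\delta).
\]
Finally, $B_4\ge-\frac12\nh g^2-\nh h^2-\nh{J(z-\chi)}^2$, and Lemma \ref{lem:clip}(b) applies to the last term. Add the four bounds and replace $\En(g)$ by $2\En_n(g)+Z$, using \eqref{eq:norm1}. For small $\delta$ this proves \eqref{eq:claim}.

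\emph{Step 4: the posterior and its mode.} Given the data, apply Lemma \ref{lem:lang} to \eqref{eq:claim}, with cost $\En_n(f-f')$. Then apply \eqref{eq:norm2} and take expectations. This shows that $\E\Wb^2(\Pi_n,\nu)$ is negligible, and hence so is $\E\Wb^2(\Pi_n,\widetilde\Pi_n)$.

Next take $\zeta=0$ and $\hat g=\hat f-\bar f-Q\xi$. Both gradients vanish, so $B(\hat g)=0$. By \eqref{eq:claim} and \eqref{eq:transfer}, $\E\En_n(\hat g)/n$ and $\E\nt{\hat g}^2$ are negligible.

\emph{Step 5: the Laplace covariance.} Put $t_i=(\hat f-f_*)(X_i)=(Q\xi-e+\hat g)(X_i)$. For $a\in(0,1)$, let $N_a=\#\{i:|t_i|>a\}$. Lemma \ref{lem:clip}(a) and \eqref{eq:self} give $\E(Q\xi)(X_i)^4\le C\Lambda$. By Markov's inequality and Step 4, $\E N_a/n$ is negligible for each fixed $a$.

Let $v_i=\psi_i'(0)$, $\hat v_i=\psi_i'(t_i)$ and $v_i^\vee=\max(v_i,\hat v_i)$. Put $R=(I+\sum_iv_ik_i\otimes k_i)^{-1}$, and define $\hat R,R^\vee$ likewise. Then $\Pi_n^{\rm Lap}=\N(\hat f,\hat R)$. The law $\N(0,R)$ is the posterior for the losses $v_it^2/2$. These satisfy our assumptions with $f_*=0$, $r=0$, $D=0$ and the same $w$. So $\E\Wb^2(\N(0,R),\N(0,Q))$ is negligible by Step 4.

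Since $R^\vee\preceq R$ and $R^\vee\preceq\hat R$, we can couple $\N(0,R)$ and $\N(0,\hat R)$ as $u+g_1$ and $u+g_2$. Here, given the data, $u\sim\N(0,R^\vee)$, $g_1\sim\N(0,R-R^\vee)$ and $g_2\sim\N(0,\hat R-R^\vee)$ are independent. The conditional mean of $\nh{g_2}^2+\sum_i\hat v_ig_2(X_i)^2$ is
\[
\tr(I-\hat R^{-1}R^\vee)=\sum_i(v_i^\vee-\hat v_i)\ip{k_i}{R^\vee k_i}\le N_a+Ca\sum_i\ip{k_i}{Rk_i}.
\]
We used $v_i^\vee\ip{k_i}{R^\vee k_i}\le1$ when $|t_i|>a$, and $|\hat v_i-v_i|\le Ca$ otherwise. The same bound holds for $g_1$ with weights $v_i$. Since $\E R^{-1}=Q^{-1}$, Jensen's inequality gives
\[
\E\sum_i\ip{k_i}{Rk_i}\le\kappa\,\E\tr(I-R)\le\kappa\tr(I-Q)\le\kappa^2nV .
\]
The weights are at least $1/\kappa$ when $|t_i|\le a$, and $g_j(X_i)$ always has conditional variance at most $\kappa$. Therefore $\E\En_n(g_j)\le C\E N_a+CanV$ for $j=1,2$. As $a$ is arbitrary, \eqref{eq:transfer} shows that $\E\nt{g_j}^2$ is negligible. With Step 4 and the triangle inequality, $\E\Wb^2(\Pi_n,\Pi_n^{\rm Lap})$ is negligible.

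\emph{Step 6: removing the truncation after centering.} This step does not use finite dimension. Condition on the data. Let $(f,f')$ couple $\Pi_n$ and $\widetilde\Pi_n$, and let $(f_1,f_1')$ be an independent copy. Fix $x$ and put
\[
u=(f-f_1)(x),\qquad u'=(f'-f_1')(x),\qquad q=\E\min\{(f-f')(x)^2,1\}.
\]
Then $\E\min\{(u-u')^2,1\}\le4q$ and $u'\sim\N(0,2s(x))$. By Appendix B(iv), $u$ is log-concave, $\E u^2\le2\kappa$ and $\E u^4\le C(\E u^2)^2$. The Paley--Zygmund inequality gives $\E u^2\le C\E\min(u^2,1)\le C\{q+s(x)\}$. As $q\le1$,
\[
2\Var\{(f-f')(x)\}=\E(u-u')^2\le4q+\E(u-u')^4\le C\{q+s(x)^2\}.
\]
Integrating and optimizing the coupling gives $W_2^2(\Pi_n,\N(m_n,Q))\le C\{\Wb^2(\Pi_n,\widetilde\Pi_n)+\Lambda\}$. \qed

\subsection*{Proof of Corollary \ref{cor:bvm}}

The first assertion is immediate, and it reduces the second to the same statement for $\widetilde\Pi_n$. Under that law, $f-f_0=u+z$ with $u=f_*-f_0$ and $z$ as in Step 1, and $\E\nr{u+z}^2=\epsilon_n^2$. By Lemma \ref{lem:clip}(a),
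\[
0\le\nr{u+z}^2-\nt{u+z}^2\le\int(u+z)^4,\qquad \E\int(u+z)^4\le8\|u\|_\infty^2\nr u^2+C\Lambda=o(\epsilon_n^2).
\]
By \eqref{eq:basic} and \eqref{eq:zi}, the covariance operator $A$ of $z$ on $L^2_\rho$ has norm at most $C/n$ and trace at most $CV$. Also $\sum_i\E\nr{z_i}^4\le C\Lambda/n$. Expanding the square gives
\[
\Var\nr{u+z}^2\le C\Big\{\|A\|\nr u^2+\tr A^2+\sum_i\E\nr{z_i}^4\Big\}\le C\epsilon_n^2/n=o(\epsilon_n^4).
\]
Chebyshev's inequality completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:gauss}}

For a set $A$ of indices, let $R_A=(I+\sum_{i\in A}k_i\otimes k_i)^{-1}$. Write $R$ for the full sample and $\hat s(x)=\ip{k_x}{Rk_x}$. The posterior is $\N(R\sum_iY_ik_i,R)$. We start from the dual formula
\[
\ip u{R_Au}=\min_{(a_i)}\Big\{\Big\|u-\sum_{i\in A}a_ik_i\Big\|_{\HH}^2+\sum_{i\in A}a_i^2\Big\}
\]
and insert Monte Carlo weights, as in kernel quadrature \cite{bach}. Take $a_i=g(X_i)/(1+\kappa)$, where $g=\{I+|A|\Sigma/(1+\kappa)\}^{-1}u$. Then $u-\sum_ia_ik_i$ has mean $g$, and the objective has mean at most $\nh g^2+|A|\nr g^2/(1+\kappa)=\ip ug$. Hence
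\begin{equation}\label{eq:loewner}
\E R_A\preceq CQ\qquad\text{if }|A|\ge n/3 .
\end{equation}
Split the sample into two such sets $A,A'$. Since $R\preceq R_A$ and $R\preceq R_{A'}$, independence gives $\E\hat s(x)^2\le Cs(x)^2$.

\emph{Covariance and noise.} Following \cite{mr}, add an independent point $X_0\sim\rho$, and let $R^+$ be the resulting operator. The Sherman--Morrison formula, exchangeability and Jensen's inequality give
\[
\E\int\frac{\hat s}{1+\hat s}=\frac{\E\tr(I-R^+)}{n+1}\le V .
\]
So $\E\int\hat s-V\le\E\int\hat s^2\le C\Lambda$. Put $G=Q^{1/2}R^{-1}Q^{1/2}$, so that $\E G=I$. The variable
\[
T=\tr\{\Sigma(R-Q)R^{-1}(R-Q)\}=\tr\{Q^{1/2}\Sigma Q^{1/2}(G^{-1}-2I+G)\}
\]
is nonnegative and has mean $\E\int\hat s-V\le C\Lambda$. In particular $\E\int\hat s\ge V$, which is the bound of \cite{ov}.

Couple $\N(0,R)$ and $\N(0,Q)$ by applying $Q^{1/2}G^{-1/2}$ and $Q^{1/2}$ to the same standard Gaussian sequence. Since $(t^{-1/2}-1)^2\le t^{-1}-2+t$, the cost is at most $T$. Given the design, the mean of $\nr{(R-Q)\sum_i\varepsilon_ik_i}^2$ is also at most $T$.

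\emph{Bias.} We have $f_0-b=QJf_0=Jb$. So the posterior mean is $f_0-b+R\sum_i\varepsilon_ik_i+R\xi$, where now $\xi=\sum_i[b(X_i)k_i-\E\{b(X)k_X\}]$. The part of $\xi$ coming from $A$ is independent of $R_{A'}\succeq R$, and vice versa. Thus \eqref{eq:loewner} gives $\E\ip\xi{R\xi}\le Cn\int b^2s$.

The vector $\xi^+=\xi+b(X_0)k_0$ is symmetric in the $n+1$ points. It satisfies
\begin{gather*}
(R\xi)(X_0)=\{1+\hat s(X_0)\}(R^+\xi^+)(X_0)-b(X_0)\hat s(X_0),\\
\sum_{i=0}^n(R^+\xi^+)(X_i)^2\le\ip{\xi^+}{R^+\xi^+}\le2\ip\xi{R\xi}+2b(X_0)^2\hat s(X_0).
\end{gather*}
Exchangeability now gives $\E\nr{R\xi}^2\le C\int b^2s$. This proves \eqref{eq:gauss}. The upper bound in \eqref{eq:twosided} follows, since $s\le\kappa$ and the approximating law has mean squared error at most $\nr b^2+2V$.

\emph{Lower bound.} Let $M=\E\int\nr{f-f_0}\,\Pi_n(df)$. By symmetry of the posterior and equivalence of Gaussian moments, $M\ge c\,\E(\int\hat s)^{1/2}$. Since $\E\int\hat s\ge V$ and $\E(\int\hat s)^2\le CV^2$, H\"older's inequality gives $M\ge c\sqrt V$.

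Let $e=f_0-R\sum_if_0(X_i)k_i$, so that $\E\nr e\le M$ by Jensen's inequality. Primes will denote quantities computed from the first $n-1$ points. We have $f_0-e=\sum_ie(X_i)k_i$ and $e(X_n)=e'(X_n)/\{1+\hat s'(X_n)\}$. Taking expectations gives $f_0=\E e+J\varphi$, with $\varphi=\E\{e'/(1+\hat s')\}$. Thus $b=(I-QJ)\E e+QJ\varphi$. Both $QJ$ and $I-QJ$ are contractions of $L^2_\rho$, so
\[
\nr b\le\E\nr e+\E\nr{e'}\le2M+\E\nr{e'-e}.
\]
Here $e'-e=e(X_n)R'k_n$. For every $x$,
\[
\E\nr{R'k_x}^2\le(1+\kappa)^2\,\E(Rk_x)(X_n)^2\le C/n,
\]
because $\sum_i(Rk_x)(X_i)^2\le\kappa$. The upper bound for $n-1$ points gives $\E e(X_n)^2\le\E\nr{e'}^2\le C\bar\epsilon_n^{\,2}$. By the Cauchy--Schwarz inequality, $\E\nr{e'-e}\le C\bar\epsilon_n/\sqrt n$. Hence $M\ge c\bar\epsilon_n$ for $n\ge n_0(\kappa)$. The Paley--Zygmund inequality gives the lower bound in \eqref{eq:twosided}, and the last assertion follows from the two bounds. \qed

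\subsection*{Proof of Theorem \ref{thm:matern}}

Let $w_0,J_0,Q_0$ correspond to the reference function $f_0$, and put $P=Q_0J_0$. Let $\varpi$ be the product of $w_0$ and the design density. It is continuous and positive. For continuous $\varphi$, the continuous function $\beta=\varphi-P\varphi$ solves $\beta+nK*(\varpi\beta)=\varphi$, where $*$ is convolution on the torus.

Fix $x_0$, and put $\mu=\varpi(x_0)$ and $\theta=(n\mu)^{-1/(2\alpha+d)}$. Let $G_\mu$ have Fourier coefficients $\gamma_\theta(\theta j)$, where
\[
\gamma_\theta(\omega)=\{1+(\theta^2+|\omega|^2)^{\alpha+d/2}\}^{-1}.
\]
Inverting $I+n\mu K*$ gives
\begin{equation}\label{eq:freeze}
\beta=\varphi-G_\mu*\varphi-\mu^{-1}G_\mu*\{(\varpi-\mu)\beta\}.
\end{equation}
For $\theta\le1$, all derivatives of $\gamma_\theta$ of order at most $d$ are bounded by $C(1+|\omega|)^{-2\alpha-d}$. By Plancherel's theorem and the Cauchy--Schwarz inequality, its inverse Fourier transform satisfies $\int_{\mathbb R^d}(1+|x|)^{1/4}|\check\gamma_\theta(x)|\,dx\le C$. Now $G_\mu$ is the periodization of $\theta^{-d}\check\gamma_\theta(\cdot/\theta)$. So, uniformly in $x_0$, it is bounded in $L^1$, its integral tends to one, and its $L^1$ mass outside any neighborhood of zero vanishes.

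At $x_0$, the last term of \eqref{eq:freeze} is therefore $o(1)\|\beta\|_\infty$, uniformly in $x_0$ and $\varphi$. It follows that $\|P\varphi\|_\infty\le C\|\varphi\|_\infty$ for large $n$, and that $\|Pf_0-f_0\|_\infty\to0$.

Write $\E\{\ell'(Y,f_0(x)+t)\mid X=x\}=w_0(x)\{t-q(x,t)\}$. The function $q$ is continuous, $q(x,0)=0$, and $|\partial_tq|\le C|t|$ for $|t|\le1$. With $f_*=f_0+u$, the equation in {\bf (T1)} becomes
\[
u=Pf_0-f_0+P\,q(\cdot,u).
\]
For large $n$, the right side is a contraction of the sup-norm ball of radius $2\|Pf_0-f_0\|_\infty$. So $f_*$ exists, $\|f_*-f_0\|_\infty\to0$, and {\bf (A1)}--{\bf (A3)} hold with fixed constants.

Comparison with constant weights gives, uniformly in $x$,
\[
s(x)\asymp\sum_j\{n+(1+|j|^2)^{\alpha+d/2}\}^{-1}\asymp n^{-2\alpha/(2\alpha+d)}.
\]
Thus $\Lambda=o(V)$, $D=0$ and $nV\to\infty$. \qed

\subsection*{Proof of Theorem \ref{thm:se}}

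Replacing $w$ by $1$ changes $s$ by a factor of at most $\kappa$. By \cite[Section 4.3]{rw}, the eigenvalues are $\lambda_j=(1-B)B^j$, $j\ge0$, with $1-B\asymp1/a$. The normalized eigenfunctions are
\[
\phi_j(x)=(4\gamma)^{1/4}(2^jj!)^{-1/2}e^{-(\gamma-1/4)x^2}\mathsf H_j(\sqrt{2\gamma}\,x),
\]
where $\gamma=(1/16+a^2/2)^{1/2}$ and $\mathsf H_j$ are the physicists' Hermite polynomials. Hence $V\asymp\sum_j\lambda_j/(1+n\lambda_j)\asymp a\log n/n$.

Mehler's formula, $\sum_jt^j\mathsf H_j(y)^2/(2^jj!)=(1-t^2)^{-1/2}e^{2ty^2/(1+t)}$, gives
\[
\sum_jt^j\phi_j(x)^2\le C\sqrt{a/(1-t)}\;e^{x^2/2},\qquad 0<t<1 .
\]
Take $t=B^{1/\log n}$, so that $1-t\asymp1/(a\log n)$. For $n\ge3$ we have $n\lambda_j/(1+n\lambda_j)\le(n\lambda_j)^{1/\log n}\le3t^j$. Therefore
\[
s(x)\le C\min(1,A_ne^{x^2/2}),\qquad A_n=a\sqrt{\log n}/n .
\]
Splitting the integral at $x^2=2\log(1/A_n)$ gives $\Lambda\le CA_n/\sqrt{\log(1/A_n)}\le Ca/n$.

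To bound $D$, convolve $f_0$ with $a\varphi(a\,\cdot)$, where $\varphi$ is a real Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near zero. The result $\bar f$ is uniformly bounded and satisfies $\nr{f_0-\bar f}^2\le Ca^{-2\alpha}$. The spectral density of $K$ is at least $c/a$ on $[-a,a]$, so $\nh{\bar f}^2\le Ca$. For $\kappa$ large enough, $D\le Ca/n$. Thus $\Lambda+D=O(V/\log n)$ and $nV\to\infty$. Finally, $V\le\epsilon_n^2\le CV$. \qed

\section*{Appendix}
\appendix

\section{Reduction to finite rank}

Fix $n$. Let $P_p$ be the projection onto $\HH_p=\mathrm{span}(e_1,\dots,e_p)$, and replace $k_x$ by $P_pk_x$. This changes neither $r$ nor $w$.

For a compact positive operator $A$, $(I+P_pAP_p)^{-1}\to(I+A)^{-1}$ in norm. So the truncated versions of $V$, $\Lambda$ and $\tilde f$ converge. The embedding $\HH\to L^2_\rho$ is Hilbert--Schmidt, so the laws $\widetilde\Pi_n$ converge in $W_2$. The minimizers of the continuous, strongly convex function $U$ over $\HH_p$ converge to $\hat f$ in $\HH$, so the Laplace approximations converge as well.

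View the likelihoods as functions of $(Z_j)$. They converge almost surely, and they are bounded in $L^2$ because a convex loss has an affine minorant. So the posteriors converge weakly, and hence in $\Wb$. Since $\Wb\le1$, the first two expectations in \eqref{eq:three} converge.

If $\bar f$ is admissible in \eqref{eq:D}, then $P_p\bar f\to\bar f$ uniformly. So $P_p\bar f$ is eventually admissible with $2\kappa$ in place of $\kappa$, and its objective value converges. The bounds of Theorem \ref{thm:main} therefore pass to the limit.

In Theorem \ref{thm:norms}, take $Z$ and $Z_\eta$ to be the suprema over $g\in\HH$ of the relevant differences. The suprema over $\HH_p$ increase to these, and monotone convergence applies.

\section{Some useful results}

The following form of the synchronous coupling argument \cite{bgg,hz} allows a general cost.

\begin{lemma}\label{lem:lang}
Let $U,U_0$ be strongly convex $C^2$ functions on a Euclidean space, with probability measures $\mu\propto e^{-U}$ and $\nu\propto e^{-U_0}$. Let $\mathsf c\ge0$ be continuous and let $\Gamma\ge0$ be measurable. Suppose that, for all $f,f'$,
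\[
\mathsf c(f,f')\le\ip{\nabla U(f)-\nabla U_0(f')}{f-f'}+\Gamma(f').
\]
Then some coupling of $\mu$ and $\nu$ has $\E\,\mathsf c(f,f')\le\int\Gamma\,d\nu$.
\end{lemma}

\begin{proof}
Run $dF_t=-\nabla U(F_t)dt+\sqrt2\,dB_t$ and $dF'_t=-\nabla U_0(F_t')dt+\sqrt2\,dB_t$ with one Brownian motion, starting from $\mu$ and $\nu$. Both diffusions are nonexplosive and stationary. Their difference is differentiable, and differentiating its squared norm gives
\[
\int_0^T\mathsf c(F_t,F_t')\,dt\le\tfrac12\|F_0-F_0'\|^2+\int_0^T\Gamma(F_t')\,dt .
\]
Take expectations, divide by $T$ and let $T\to\infty$. This bounds the infimum over couplings, which is attained because $\mathsf c$ is continuous and nonnegative.
\end{proof}

We also use the following standard facts.
\begin{enumerate}
\item[(i)] For a function of independent variables, the variance is at most the sum of the expected conditional variances in each variable (Efron--Stein). For a Gaussian vector with covariance $A$, $\Var F\le\E\ip{\nabla F}{A\nabla F}$ (Poincar\'e). Both extend to vector-valued functions by summing over coordinates \cite{blm}.
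\item[(ii)] The entropy inequality: $\int F\,d\pi'\le\mathrm{KL}(\pi'\|\pi)+\log\int e^Fd\pi$ for bounded $F$ \cite{blm}.
\item[(iii)] The contraction principle with an offset: if $G$ is $L$-Lipschitz and $A$ is any functional not depending on the signs, then $\E\sup_g\{\sum_i\sigma_iG(g(x_i))-A(g)\}\le\E\sup_g\{L\sum_i\sigma_ig(x_i)-A(g)\}$ \cite{mz}.
\item[(iv)] Tilting a Gaussian law by a log-concave function gives a law whose linear functionals are log-concave, with variances no larger than before \cite{bl}. A log-concave real variable satisfies $\E u^4\le C(\E u^2)^2$ with $C$ universal \cite{borell}.
\end{enumerate}

\end{document}
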